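\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\wh}{\widehat}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\COMP}{\mathrm{COMP}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Alarm}{\mathit{Alarm}}
\newcommand{\Hot}{\mathit{Hot}}
\newcommand{\Move}{\mathit{Move}}

\title{A Short Proof of the Completion Theorem\\
for Tight Formulas with Intensional Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Completion turns a logic program into a classical formula, and so lets SMT
solvers compute stable models of programs with intensional functions.
Bartholomew and Lee proved that, for a tight formula in Clark normal form and a
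universe with at least two elements, the stable models are exactly the models of
the completion. Their proof passes through a second definition of a stable
model, based on infinitary grounding and reducts. We give a shorter proof of the
full statement from the second-order definition alone. After one induction on
formulas, each direction is a chain of inclusions between sets of tuples. The
proof also covers constraints and many-sorted signatures, provided that the
value sort of every intensional function has at least two elements.
\end{abstract}

\section{Introduction}

Answer set programming (ASP) rests on the notion of a stable model
\citep{gl88}. One of its main links to classical logic is the theorem of
\citet{fages94}: when a program has no positive recursion, its stable models are
described by its completion \citep{clark78}. \citet{fll11} carried this theorem
over to first-order formulas with intensional predicates.

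\citet{bl19} extended the first-order semantics so that rules can define
functions as well as predicates. Their semantics is the basis of Answer Set
Programming Modulo Theories (ASPMT), and it is among those captured by the
recent framework of \citet{cabalar26}. Their article contains many theorems. We
regard the completion theorem (Theorem~4 there) as the main one, since the
reduction of ASPMT to SMT, and hence the implementations, depend on it. It says
that a tight formula in Clark normal form has the models of its completion as
its stable models, over any universe with at least two elements. Rule bodies may
contain quantifiers, nested implications and nested intensional functions. A
restricted version appeared in \citep{bl12}, and the general statement in
\citep{bl13a}.

The only earlier proof in this generality that we know of is that of
\citet[Appendix~B.4]{bl19}. It first replaces the definition of a stable model
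by one in terms of infinitary ground formulas and reducts. It then uses two
lemmas about reducts and, in one direction, a case analysis over three kinds of
ground rules.

We show that the change of semantics and the case analysis can both be removed.
Regard the head and the body of each rule as sets of tuples, taking the graph
when the head is a function. An interpretation is a model when every body is
contained in its head, and a model of the completion when they are equal. The
transformation in the definition of a stable model can only shrink a body, and
it leaves the body intact unless a strictly positive constant of the body has
been changed. The first fact gives one direction of the theorem, and the second
gives the other. The whole proof consists of Lemmas~\ref{lem:star}
and~\ref{lem:incl} and two paragraphs in Appendix~\ref{app:main}. It uses no
outside result.

Section~\ref{sec:review} recalls the definitions. Section~\ref{sec:main}
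presents the lemmas and the theorem, and Section~\ref{sec:sorted} adds sorts and
constraints. Section~\ref{sec:compare} compares the proof with earlier ones and
says which ideas are taken from them.

\section{Review: Stable Models with Intensional Functions}\label{sec:review}

The definitions in this section are those of \citet{bl19}.

\subsection{Stable Models}

Formulas are built from atomic formulas (atoms, equalities and $\bot$) by
$\land,\lor,\to,\forall,\exists$, and $\neg G$ means $G\to\bot$. Let $\bc$ be a
finite list of distinct predicate and function constants, called
\emph{intensional}. For each $c$ in $\bc$ take a variable $\wh c$ of the same
kind and arity, and let $\wh\bc$ be the list of these variables. All functions
are total. The formula $\wh\bc<\bc$ says that $\wh p$ is contained in $p$ for
every predicate constant $p$ in $\bc$, and that $\wh c$ differs from $c$ for at
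least one predicate or function constant $c$ in $\bc$.

For a formula $G$, define $G^*$ by recursion:
\begin{itemize}
\item if $G$ is atomic, $G^*$ is $G'\land G$, where $G'$ results from
      substituting $\wh\bc$ for $\bc$ in $G$;
\item $(H\odot K)^*$ is $H^*\odot K^*$ for $\odot\in\{\land,\lor\}$, and
      $(Qx\,H)^*$ is $Qx\,H^*$ for $Q\in\{\forall,\exists\}$;
\item $(H\to K)^*$ is $(H^*\to K^*)\land(H\to K)$.
\end{itemize}
The \emph{stable models} of a sentence $F$ relative to $\bc$ are the models of
\[
  \SM[F;\bc]\ =\ F\land\neg\exists\wh\bc\,(\wh\bc<\bc\land F^*).
\]

\subsection{Completion and Tightness}

A sentence $F$ is in \emph{Clark normal form} relative to $\bc$ if it is a
conjunction containing, for each member of $\bc$, exactly one \emph{rule}
\[
  \forall\mathbf{x}\,(G_p\to p(\mathbf{x}))
  \qquad\text{or}\qquad
  \forall\mathbf{x}y\,(G_f\to f(\mathbf{x})=y),
\]
according as that member is a predicate $p$ or a function $f$, and nothing else.
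The variables $\mathbf{x},y$ are distinct, and the \emph{body} $G_c$ is any
formula whose free variables occur in the head. The \emph{completion}
$\COMP[F;\bc]$ has $\leftrightarrow$ in place of the displayed implication in
each rule.

An occurrence in a formula is \emph{strictly positive} if it lies in no
antecedent of an implication. The \emph{dependency graph} of $F$ has the members
of $\bc$ as vertices, and an edge from $c$ to $d$ when $d$ occurs strictly
positively in $G_c$.\footnote{For an arbitrary formula, the graph has an edge
from $c$ to $d$ when some strictly positive implication has $c$ strictly
positive in its consequent and $d$ strictly positive in its antecedent. In Clark
normal form the only strictly positive implications are the rules, so this is
the same graph.} The sentence $F$ is \emph{tight} on $\bc$ if this graph has no
cycles, including cycles of length one.

\begin{example}\label{ex:robot}
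A robot is at position $0$ by default, and at position $1$ if it moves. An alarm
sounds if its position is hot:
\[
\begin{array}{l}
 \forall y\,\big((\Move\land y=1)\lor(y=0\land\neg\neg(\Pos=y))
      \ \to\ \Pos=y\big),\\[2pt]
 \Hot(\Pos)\to\Alarm .
\end{array}
\]
The conjunction of these rules is in Clark normal form relative to
$(\Pos,\Alarm)$. It is tight, since the only edge goes from $\Alarm$ to $\Pos$.
\end{example}

\section{Completion via Inclusions between Sets}\label{sec:main}

Fix an interpretation $I$. Given values for the variables $\wh\bc$, we write
$\wh c$ also for the value of $\wh c$, and call $c$ \emph{changed} if
$\wh c\ne c^I$. The following lemma holds for any such values.

\begin{lemma}\label{lem:star}
For every formula $G$ and all values of its free object variables,
\begin{itemize}
\item[(a)] $G^*$ implies $G$;
\item[(b)] $G$ implies $G^*$, if no changed constant occurs strictly positively
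in $G$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove both claims by one induction on $G$.
\begin{itemize}
\item If $G$ is atomic, it is a conjunct of $G^*=G'\land G$. Under the
condition in (b), $G$ contains no changed constant at all, so $G'$ and $G$ have
the same truth value.
\item The operations $\land,\lor,\forall,\exists$ are monotone and commute
with~$*$, and their operands inherit the condition in (b). So they preserve both
claims.
\item If $G$ is $H\to K$, it is again a conjunct of $G^*$. In (b), $K$ inherits
the condition. If $G$ holds, then $H^*\Rightarrow H\Rightarrow K\Rightarrow K^*$
by (a) for $H$, by $G$, and by (b) for $K$. This is the other conjunct of
$G^*$.\qedhere
\end{itemize}
\end{proof}

Now let $F$ be in Clark normal form. Identify each function with its graph, so
that $c^I$ and $\wh c$ are sets of tuples for every $c$ in $\bc$. (For a
predicate of arity $0$, false is $\emptyset$ and true is the set containing the
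empty tuple.) Let $B_c$ and $B_c^*$ be the sets of those tuples of values of the
head variables that satisfy $G_c$ and $G_c^*$, respectively. Note that $B_c$
does not depend on the values of $\wh\bc$. By definition,
\[
\begin{array}{lcl}
 I\models F           &\text{iff}& B_c\subseteq c^I\ \text{ for all $c$},\\
 I\models\COMP[F;\bc] &\text{iff}& B_c=c^I\ \text{ for all $c$}.
\end{array}
\]
The formula $F^*$ has a description of the same kind.

\begin{lemma}\label{lem:incl}
Let $F$ be in Clark normal form and $I\models F$. For any values of $\wh\bc$,
the formula $F^*$ holds iff $B_c^*\subseteq\wh c$ for all $c$.
\end{lemma}

\begin{proof}
The starred rule for $c$ says that $B_c^*\subseteq\wh c\cap c^I$ and
$B_c\subseteq c^I$. We already have $B_c^*\subseteq B_c\subseteq c^I$, by
Lemma~\ref{lem:star}(a) and $I\models F$.
\end{proof}

\begin{theorem}[{\citealp[Theorem~4]{bl19}}]\label{thm:main}
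Let $F$ be in Clark normal form relative to $\bc$ and tight on $\bc$, and let
the universe of $I$ have at least two elements. Then $I\models\SM[F;\bc]$ iff
$I\models\COMP[F;\bc]$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, follows the pattern of the next example.

\medskip\noindent\textbf{Example~\ref{ex:robot} Continued.}
Take the universe $\{0,1,2\}$, with numerals denoting themselves, $\Move$ false,
and $\Hot$ true of $0$ only.
\begin{itemize}
\item Let $\Pos$ be $2$ and $\Alarm$ false. Both bodies are empty, so this is a
model of the rules but not of the completion. The starred bodies are then empty
too, and changing $\wh{\Pos}$ to $0$ shows that the model is not stable. The new
value is hot, but it cannot trigger the alarm rule, because bodies only shrink.
\item Let $\Pos$ be $0$ and $\Alarm$ true, so that the completion holds. Since
$B^*_{\Pos}=\{0\}$, values satisfying $F^*$ leave $\Pos$ unchanged. The body of
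the alarm rule is then intact, so they leave $\Alarm$ unchanged too. This model
is stable.
\end{itemize}

Each of the last two assumptions of the theorem is used in one direction only,
and neither can be dropped. The non-tight formula $p\to p$ has a valid
completion, but $p$ is false in its stable models. Over a one-element universe,
$\forall y(\bot\to a=y)$ has a stable model relative to $a$, but its completion
is unsatisfiable; this is essentially the example of \citet{bl19}.

\section{Many-Sorted Formulas and Constraints}\label{sec:sorted}

ASPMT programs are many-sorted and usually contain constraints. The definitions
of Section~\ref{sec:review} apply to a many-sorted signature when $\wh c$ has
the same sorts as $c$, and the head variables of the rule for $c$ have exactly
the argument and value sorts of $c$. A sentence is \emph{negative} on $\bc$ if
no member of $\bc$ occurs in it strictly positively. Any conjunction of
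constraints $\forall\mathbf{x}\,\neg H$ is an example.

\begin{corollary}\label{cor:sorted}
Over a many-sorted signature, let $F$ be in Clark normal form relative to $\bc$
and tight on $\bc$, and let $C$ be a sentence negative on $\bc$. Suppose that
the value sort of every function constant in $\bc$ has at least two elements in
$I$. Then $I\models\SM[F\land C;\bc]$ iff $I\models\COMP[F;\bc]\land C$.
\end{corollary}

This is a many-sorted combination of Theorems~1 and~4 of \citet{bl19}. Applied
to the interpretations that expand a fixed background interpretation, it gives
their reduction of tight ASPMT programs to SMT.

\section{Comparing the Proof with Other Proofs}\label{sec:compare}

\subsection{Relation to the Proof by Bartholomew and Lee}

Two choices in Appendix~\ref{app:main} are taken from the original proof:
altering an interpretation at one unsupported tuple, and selecting a changed
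constant that depends on no changed constant. The latter is in the tradition of
\citet{fages94}. Lemma~\ref{lem:star} also has predecessors. Part~(a) is Lemma~1
of \citet{bl19} without its hypothesis $\wh\bc<\bc$, and goes back to
\citet{fll11}. Part~(b) is a second-order counterpart of the first lemma of
\citep[Appendix~B.4]{bl19}, and is related to the treatment of negative formulas
by \citet{fllp09}. Our contribution is the shorter route through
Lemma~\ref{lem:incl}, which makes two savings.

First, no second semantics is needed. The original proof introduces object
names, infinitary formulas, grounding and reducts, and imports the theorem that
these characterize $\SM$ \citep[Theorem~1]{bl13b}. That theorem and the two
lemmas of Appendix~B.4 take a structural induction each. The proof also uses the
fact that the reduct of a false formula is unsatisfiable. Here
Lemma~\ref{lem:star} replaces all four statements.

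Second, the altered interpretation need not be checked rule by rule. The
original proof treats separately the unsupported ground rule, the other
instances of that rule, and the rules for other constants. For the last two it
applies a lemma on negative formulas, which for the second kind relies on
tightness.\footnote{In the arXiv text the formulas concerned are called negative
on the whole list $\bc$. They need not be, as $\Hot(\Pos)$ shows. The step
should be read with the one altered constant in place of $\bc$.} The inclusions
$B_c^*\subseteq B_c\subseteq\wh c$ cover all three kinds at once, with no appeal
to negativity or tightness. So, over a universe with at least two elements, the
stable models of any formula in Clark normal form satisfy its completion, as is
well known for predicates \citep{fll11}.

Graphs of functions also appear in \citep[Section~6]{bl19}, where they serve to
eliminate intensional functions from a restricted class of formulas, called
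$\bc$-plain. We read only the heads as relations and never translate the bodies,
so no such restriction arises.

\subsection{Relation to Proofs for Intensional Predicates}

\citet{fl22} prove a propositional analogue of Theorem~\ref{thm:main}, with the
same strictly positive dependencies, and \citet{flt22} prove a first-order
analogue for locally tight theories. Both first show that stability is
equivalent to pointwise stability, and then compare pointwise stability with
support. \citet{ly13} obtain another generalization of Fages' theorem by
infinitary grounding. These results allow infinite theories or finer dependency
graphs, which we do not treat, but they do not allow intensional functions. Our
proof needs neither intermediate notion.

\section{Conclusion}

For a formula in Clark normal form, being a model, satisfying the completion and
being stable can all be expressed by inclusions between the sets that heads and
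bodies define. In these terms the completion theorem for tight formulas has a
short, direct proof. Functions enter it through two facts only: a value can be
altered when a second element is available, and the graph of a total function
cannot properly contain that of another with the same domain.

\begin{thebibliography}{99}

\bibitem[Bartholomew and Lee(2012)]{bl12}
Michael Bartholomew and Joohyung Lee.
Stable models of formulas with intensional functions.
In \emph{Proceedings of KR}, pages 2--12, 2012.

\bibitem[Bartholomew and Lee(2013a)]{bl13a}
Michael Bartholomew and Joohyung Lee.
Functional stable model semantics and answer set programming modulo theories.
In \emph{Proceedings of IJCAI}, 2013. arXiv:2605.09524.

\bibitem[Bartholomew and Lee(2013b)]{bl13b}
Michael Bartholomew and Joohyung Lee.
On the stable model semantics for intensional functions.
\emph{Theory and Practice of Logic Programming}, 13(4--5):863--876, 2013.

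\bibitem[Bartholomew and Lee(2019)]{bl19}
Michael Bartholomew and Joohyung Lee.
First-order stable model semantics with intensional functions.
\emph{Artificial Intelligence}, 273:56--93, 2019.
arXiv:2307.10225, whose numbering we follow.

\bibitem[Cabalar et~al.(2026)]{cabalar26}
Pedro Cabalar, Jorge Fandinno, Joshua Gryzen, Zachary Hansen, and Ravi Pandey.
Answer set programs with intensional functions and aggregates.
arXiv:2612.08207, 2026.

\bibitem[Clark(1978)]{clark78}
Keith Clark.
Negation as failure.
In \emph{Logic and Data Bases}, pages 293--322. Plenum Press, 1978.

\bibitem[Fages(1994)]{fages94}
Fran\c{c}ois Fages.
Consistency of Clark's completion and existence of stable models.
\emph{Journal of Methods of Logic in Computer Science}, 1:51--60, 1994.

\bibitem[Fandinno and Lifschitz(2022)]{fl22}
Jorge Fandinno and Vladimir Lifschitz.
Positive dependency graphs revisited.
arXiv:2207.08579, 2022.

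\bibitem[Fandinno et~al.(2022)]{flt22}
Jorge Fandinno, Vladimir Lifschitz, and Nathan Temple.
Locally tight programs.
arXiv:2204.10789, 2022.

\bibitem[Ferraris et~al.(2009)]{fllp09}
Paolo Ferraris, Joohyung Lee, Vladimir Lifschitz, and Ravi Palla.
Symmetric splitting in the general theory of stable models.
In \emph{Proceedings of IJCAI}, pages 797--803, 2009.

\bibitem[Ferraris et~al.(2011)]{fll11}
Paolo Ferraris, Joohyung Lee, and Vladimir Lifschitz.
Stable models and circumscription.
\emph{Artificial Intelligence}, 175:236--263, 2011.

\bibitem[Gelfond and Lifschitz(1988)]{gl88}
Michael Gelfond and Vladimir Lifschitz.
The stable model semantics for logic programming.
In \emph{Proceedings of the International Logic Programming Conference and
Symposium}, pages 1070--1080, 1988.

\bibitem[Lifschitz and Yang(2013)]{ly13}
Vladimir Lifschitz and Fangkai Yang.
Lloyd-Topor completion and general stable models.
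\emph{Theory and Practice of Logic Programming}, 13(4--5), 2013.
arXiv:1301.1394.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{Let $F$ be in Clark normal form relative to $\bc$ and tight on $\bc$, and
let the universe of $I$ have at least two elements. Then $I\models\SM[F;\bc]$
iff $I\models\COMP[F;\bc]$.}

\begin{proof}
Both sentences entail $F$, so assume $I\models F$, that is, $B_c\subseteq c^I$
for all~$c$.

($\Rightarrow$) Suppose the completion fails, and take $d$ in $\bc$ and a tuple
$\xi\in d^I\setminus B_d$. Obtain $\wh d$ from $d^I$ by deleting $\xi$ if $d$ is
a predicate, and by replacing the last entry of $\xi$ with another element of
the universe if $d$ is a function. Put $\wh c=c^I$ for every other $c$. Then
$\wh\bc<\bc$. The only tuple lost is $\xi\notin B_d$, so
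Lemma~\ref{lem:star}(a) gives
\[
   B_c^*\ \subseteq\ B_c\ \subseteq\ \wh c\qquad\text{for all $c$.}
\]
By Lemma~\ref{lem:incl}, $F^*$ holds, and $I$ is not stable.

($\Leftarrow$) Suppose the completion holds, but some values of $\wh\bc$ satisfy
$\wh\bc<\bc$ and $F^*$. Some constant is changed, and the dependency graph is
finite and acyclic, so some changed constant $d$ has no edge to a changed
constant. The completion, Lemma~\ref{lem:star}(b) and Lemma~\ref{lem:incl} give,
in this order,
\[
   d^I\ =\ B_d\ \subseteq\ B_d^*\ \subseteq\ \wh d .
\]
If $d$ is a predicate, then also $\wh d\subseteq d^I$, since $\wh\bc<\bc$. If
$d$ is a function, then $d^I$ and $\wh d$ are graphs of total functions with the
same domain. In both cases $\wh d=d^I$, although $d$ is changed. This
contradiction shows that $I$ is stable.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sorted}}

\noindent\textbf{Corollary~\ref{cor:sorted}.}
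\emph{Over a many-sorted signature, let $F$ be in Clark normal form relative to
$\bc$ and tight on $\bc$, and let $C$ be a sentence negative on $\bc$. Suppose
that the value sort of every function constant in $\bc$ has at least two
elements in $I$. Then $I\models\SM[F\land C;\bc]$ iff
$I\models\COMP[F;\bc]\land C$.}

\begin{proof}
The proofs of Lemmas~\ref{lem:star} and~\ref{lem:incl} and of
Theorem~\ref{thm:main} apply as written to tuples of the appropriate sorts, with
the new last entry of $\xi$ taken from the value sort of $d$. Hence
$I\models\SM[F;\bc]$ iff $I\models\COMP[F;\bc]$. By Lemma~\ref{lem:star}, $C^*$
is equivalent to $C$ for all values of $\wh\bc$. Since $C$ does not contain
$\wh\bc$, it follows that $\SM[F\land C;\bc]$ is equivalent to
$\SM[F;\bc]\land C$.
\end{proof}

\end{document}
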